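# Policy iteration with arbitrary stopping times for average reward Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van der Wal showed that the improvement step in Howard's algorithm for finite multichain Markov decision processes may look ahead up to a stopping time, provided this time is finite and transition memoryless. We give a step that needs neither assumption. For every stopping time $\tau\ge1$, possibly randomized, history dependent or infinite, the algorithm improves the policy until it ends with a gain optimal one. Our step differs from Van der Wal's in two ways: it has a third test, and it rates an action by its most favourable history. For a stopping rule that must give an improving step in all processes with states labelled by a given alphabet, we determine exactly when each change can be omitted. Higher order versions yield bias and Blackwell optimal policies, and the convergence theorem extends to stochastic games with perfect information.

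## 1. Introduction and notations

Our subject is policy iteration for the average reward criterion in a Markov decision process (MDP) with finitely many states and actions and arbitrary chain structure. Howard's improvement step [6] looks one transition ahead. Van der Wal [14], building on Wessels [15], lets it look ahead until a stopping time $\tau$. He proves that every change of policy is an improvement and that the algorithm ends with a gain optimal policy. He assumes that $\tau\ge1$, that $\tau$ is almost surely finite under every strategy, and that $\tau$ is *transition memoryless*, meaning that it stops at the first transition in a fixed set $T$ of pairs of states. Infinite stopping times are left open in [14, section 7(iv)]. We keep only the assumption $\tau\ge1$.

The state space $S$ has $N$ elements. Action $a$ in state $i$ earns $r(i,a)$ and leads to $j$ with probability $p(j|i,a)$. The state and action at time $n$ are $X_n$ and $A_n$. A strategy $\pi$ may use the whole history, whereas a *policy* $f$ assigns one action to each state. We write $r_f,P_f,g_f,v_f$ for its reward vector, transition matrix, gain and bias.

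For $\rho>0$ put $\beta=(1+\rho)^{-1}$ and $V_\pi=\mathbb E_\pi\sum_{n\ge0}\beta^{n+1}r(X_n,A_n)$. Then $(1+\rho)V_f=r_f+P_fV_f$, and for small $\rho$ (Miller and Veinott [9])

$$V_f=\sum_{m\ge-1}\rho^m y_m(f),\qquad y_{-1}(f)=g_f,\quad y_0(f)=v_f. \tag{1.1}$$

A policy $f$ is *$n$-discount optimal* if $\liminf_{\rho\downarrow0}\rho^{-n}(V_f-V_\pi)\ge0$ for all $\pi$. The cases $n=-1$, $0$ and $N$ are gain, bias and Blackwell optimality (Veinott [13]).

As in Van Nunen [10], we describe a randomized stopping time by a *go-ahead function* $\delta$. For a nonempty word $w$ over $S$, the number $\delta(w)\in[0,1]$ is the probability of continuing after the states $w$ have been observed, given that we have not stopped earlier. Thus

$$\mathbb P(\tau>n\mid X_0\dots X_n=i_0\dots i_n)=s(i_0\dots i_n):=\prod_{m=0}^n\delta(i_0\dots i_m).$$

The assumption $\tau\ge1$ says that $\delta(i)=1$ for all $i\in S$. By convention, $\delta(w)=0$ implies $\delta(wj)=0$.

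Let $\bar\delta(i,j)$ be the supremum of $\delta(w)$ over the words ending in $ij$. Call the pair $(i,j)$ *sure* if $\bar\delta(i,j)=1$. Three conditions will play a role.

- **(M)** $\delta(iw)\le\delta(w)$ for all $i$ and $w$.
- **(C)** The sure pairs form no directed cycle, where loops count as cycles.
- **(C′)** Every recurrent class of every policy has a transition of positive probability that is not sure.

For nonrandomized $\tau$, condition (M) reads $\tau(i_0,i_1,\dots)\le1+\tau(i_1,i_2,\dots)$. Condition (C) implies (C′). The stopping times of [14] satisfy (M) and (C′).

Roughly, the step of [14] solves a lookahead problem and selects a first action by two tests, one for the gain and one for the bias. We consider two changes.

> The *long step* adds a third test to the two tests of the *short step*. The *best-history score* of an action is its best value at any point of the lookahead, and replaces the *root score*, which is its value at the start.

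Neither change requires any policy evaluation beyond $g_f$ and $v_f$. Call a step *sound* if it improves the policy in the sense of [14] whenever it changes it, and leaves only optimal policies unchanged. We prove soundness in the following cases (theorem 6.2).

| | root scores | best-history scores |
|---|---|---|
| **short step** | (M) and (C) | (C) |
| **long step** | (M) | every $\tau\ge1$ |

In a given MDP, (C′) may replace (C), and the upper left entry then contains the theorem of [14].

All four entries are exact for a rule $\delta$ that is to be used in every MDP with labelled states (theorem 7.4). Moreover, suppose (M) fails and every history can be continued so that stopping becomes nearly certain. Then root scores make the algorithm run forever in some such MDP, however ties are broken (theorem 7.5).

Several earlier results are close to ours. For unichain average reward problems, Schweitzer [12] studies repeated improvements between evaluations. For discounted problems, lookahead of fixed depth is treated by Bertsekas and Tsitsiklis [2], of fixed or geometric depth by Efroni et al. [5], and of adaptive depth by Rosenberg et al. [11].

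For finite nonrandomized search trees, (M) is the monotonicity condition of Issakkimuthu, Fern and Tadepalli [7]. They prove that it prevents a loss of discounted value and give an example of a loss without it. Lemma 4.1(ii) below is their argument. Best-history scores adapt the idea of policy switching (Chang, Givan and Chong [4]).

The use of truncated Laurent series comes from [9, 13], and [14] already announces higher order versions for its own class of stopping times. What we add is the multichain undiscounted theorem for all stopping times, together with the necessity of the conditions in the table.

Section 2 explains the two changes and section 3 defines the steps. Sections 4 to 6 prove improvement and convergence. Section 7 proves necessity, and section 8 contains extensions.

## 2. Motivation of the extended improvement step

Fix a policy $f$ and an *order* $k\ge0$. The average reward case is $k=0$. Put

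$$d(i,a):=r(i,a)+\sum_jp(j|i,a)V_f(j)-(1+\rho)V_f(i)=\sum_{m\ge-1}\rho^md_m(i,a),$$

$$c(i,a):=\sum_{m=-1}^k\rho^md_m(i,a).$$

The dependence on $\rho$ is suppressed. We have

$$c(i,f(i))=0,\qquad d=c+O(\rho^{k+1}). \tag{2.1}$$

The function $c$ requires only $y_{-1}(f),\dots,y_k(f)$. In particular,

$$d_{-1}(i,a)=\sum_jp(j|i,a)g_f(j)-g_f(i),$$

$$d_0(i,a)=r(i,a)+\sum_jp(j|i,a)v_f(j)-v_f(i)-g_f(i).$$

The *lookahead problem* is to maximize $\mathbb E\sum_{n<\tau}\beta^{n+1}c(X_n,A_n)$. For a word $w$ ending in $i$, its optimality equations are

$$(1+\rho)Q(w,a)=c(i,a)+\sum_jp(j|i,a)\delta(wj)W(wj),\qquad W(w)=\max_aQ(w,a). \tag{2.2}$$

These equations define a $\beta$-contraction on bounded functions $W$, so they have a unique bounded solution. To interpret it, let

$$J(i):=\sup_\pi\mathbb E_{i,\pi}\Big[\sum_{n<\tau}\beta^{n+1}r(X_n,A_n)+\beta^\tau V_f(X_\tau)\Big],$$

where the last term is zero if $\tau=\infty$. This is the best return from acting freely until $\tau$ and following $f$ afterwards.

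**Lemma 2.1.** $W(i)=J(i)-V_f(i)+O(\rho^k)$, and $Q(w,a)=O(\rho^{-1})$ uniformly in $w$.

*Proof.* For every strategy, telescoping gives

$$\mathbb E_{i,\pi}\sum_{n<\tau}\beta^{n+1}d(X_n,A_n)=\mathbb E_{i,\pi}\Big[\sum_{n<\tau}\beta^{n+1}r(X_n,A_n)+\beta^\tau V_f(X_\tau)\Big]-V_f(i).$$

The right side is $O(\rho^{-1})$. Replacing $d$ by $c$ changes the left side by $O(\rho^k)$. Both bounds are uniform in $\pi$ and $\tau$, so they also apply to the problem that remains after a history $w$. □

Two difficulties arise outside the class of [14]. The first is that two tests may fail to distinguish taking a profit from postponing it.

**Example 2.2.** In state 1 one may stay with reward 0 or go to state 2 with reward 1. State 2 returns to state 1 with reward 0. Let $f$ stay, so that $g_f=v_f=0$, and let $k=0$. Take $\tau\equiv2$, or take the Jacobi stopping time, which stops at the first change of state. In both cases

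$$Q(1,\text{go})=\beta=1-\rho+O(\rho^2),\qquad Q(1,\text{stay})=\beta^2=1-2\rho+O(\rho^2).$$

The coefficients of $\rho^{-1}$ and $\rho^0$ agree. Two tests with the usual preference for the old action therefore keep $f$, although the optimal gain is $1/2$. The coefficient of $\rho$ gives the right decision.

The second difficulty is that a first action may be attractive only because of a later action, which the lookahead started in that later state rejects. Combining first actions can then lower the gain. Best-history scores prevent this.

## 3. The extended policy improvement step

The *root scores* and the *best-history scores* are, respectively,

$$q(i,a):=Q(i,a)\qquad\text{and}\qquad q(i,a):=\sup\{Q(w,a): w\text{ ends in }i\}.$$

In both cases put $U(i):=\max_aq(i,a)$.

For general $\delta$ the scores need not have Laurent expansions. We therefore formulate the tests along a sequence of values $\rho\downarrow0$. The sequence is common to all states and may be chosen freely in each step. Order symbols involving scores refer to this sequence. Call state $i$ *quiet* if $U(i)=o(\rho^k)$.

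> **Short step.** Choose $h$ with $U(i)-q(i,h(i))=o(\rho^k)$ for all $i$. Take $h(i)=f(i)$ whenever $f(i)$ meets this requirement.

> **Long step.** In quiet states take $h(i)=f(i)$. In the other states choose $h(i)$ with $U(i)-q(i,h(i))=o(\rho^{k+1})$.

Both steps can always be performed, because there is a sequence along which each $q(i,\cdot)$ has a constant maximizer.

Suppose $\delta$ has *finite memory*, that is, $\delta(w)$ is the output of a finite automaton reading $w$. This covers all bounded and all transition memoryless stopping times. Then (2.2) belongs to a finite MDP whose policies have values that are rational in $\rho$. For small $\rho$ the scores are therefore rational functions, which can be found with finitely many arithmetic operations and comparisons.

By lemma 2.1 their expansions start at $\rho^{-1}$, and the choice of sequence is immaterial. The short step maximizes the coefficients of $\rho^{-1},\dots,\rho^k$ lexicographically. The long step also uses the coefficient of $\rho^{k+1}$. For $k=0$ these are the two and three tests of section 1.

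**Lemma 3.1.** For a finite transition memoryless stopping time, the short step of order 0 with root scores is the step of [14].

*Proof.* Let $\sum'$ denote summation over the $j$ with $(i,j)\notin T$. On words with $\delta(w)=1$ the values depend only on the last state, so

$$(1+\rho)Q(i,a)=c(i,a)+{\sum}'p(j|i,a)W(j).$$

Write $W=\rho^{-1}\psi+\gamma+O(\rho)$. The first two coefficients of $Q(i,a)$ are

$$Q_{-1}(i,a)=d_{-1}(i,a)+{\sum}'p(j|i,a)\psi(j),$$

$$Q_0(i,a)=d_0(i,a)+{\sum}'p(j|i,a)\gamma(j)-Q_{-1}(i,a).$$

Their lexicographic maximum over $a$ is $(\psi(i),\gamma(i))$. This statement is the pair of equations (3.7) and (3.10) of [14], whose solutions are unique because $\tau$ is finite. Hence the maximizing actions form the set $B(i,f)$ of [14]. The rule for ties is also the same. □

Write $h\succ f$ if one of the following holds.

(a) In every state the vector $(y_{-1},\dots,y_{k-1})$ of $h$ is lexicographically at least that of $f$, and in some state it is larger.

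(b) These vectors agree in all states, $y_k(h)\ge y_k(f)$, and $y_k(h)\ne y_k(f)$.

This is a strict partial order. For $k=0$ it means a higher gain, or the same gain and a higher bias, as in [14]. A step is *sound* if, for every $f$ and every permitted outcome $h$, either $h\succ f$, or $h=f$ and $f$ is $(k-1)$-discount optimal.

## 4. Some preliminary results

**Lemma 4.1.**

(i) $W\ge0$, $q(i,a)\ge\beta c(i,a)$ and $0\le q(i,f(i))\le U(i)$.

(ii) Under (M), root scores and best-history scores coincide.

*Proof.* Solve (2.2) by iteration from $W=0$. Since $c(i,f(i))=0$, all iterates are nonnegative. This gives (i).

Under (M), the inequalities $0\le W(iw)\le W(w)$ for all $i,w$ imply $\delta(iwj)W(iwj)\le\delta(wj)W(wj)$. So they are preserved by the iteration, and in the limit $Q(iw,a)\le Q(w,a)$. Deleting initial letters one at a time gives (ii). □

In the rest of this section and in section 5 we use best-history scores. The policy $h$ is obtained from $f$ by the long step, or by the short step in an MDP where (C′) holds. Put $c_h(i)=c(i,h(i))$, define $d_h$ likewise, and let

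$$e:=c_h+P_hU-(1+\rho)U.$$

The notation $x\ge-o(\rho^k)$ means that the negative part of $x$ is $o(\rho^k)$.

**Lemma 4.2.** For every $i$,

$$e(i)\ge\sum_jP_h(i,j)\big(1-\bar\delta(i,j)\big)U(j)-(1+\rho)\big(U(i)-q(i,h(i))\big). \tag{4.1}$$

Furthermore $U(i)-q(i,h(i))=o(\rho^k)$, so that $e\ge-o(\rho^k)$. In every quiet state $h(i)=f(i)$.

*Proof.* Insert $0\le W(wj)\le U(j)$ and $\delta(wj)\le\bar\delta(i,j)$ into (2.2), and take the supremum over $w$. This yields

$$(1+\rho)q(i,h(i))\le c_h(i)+\sum_jP_h(i,j)\bar\delta(i,j)U(j),$$

which is (4.1). In a quiet state, lemma 4.1(i) gives $U(i)-q(i,f(i))=o(\rho^k)$. The other assertions now follow from the definitions of the two steps. □

## 5. The extended step improves

Put $D:=V_h-V_f$ and $Z:=D-U$. Subtracting the equations for $V_h$ and $V_f$, and then using (2.1) and lemma 4.2, we obtain

$$\big((1+\rho)I-P_h\big)D=d_h, \tag{5.1}$$

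$$\big((1+\rho)I-P_h\big)Z=e+O(\rho^{k+1})\ge-o(\rho^k). \tag{5.2}$$

**Lemma 5.1.** $D\ge U-o(\rho^{k-1})$. Consequently, either case (a) of $h\succ f$ holds, or $D=O(\rho^k)$.

*Proof.* The inverse of $(1+\rho)I-P_h$ is nonnegative and has row sums $\rho^{-1}$. So (5.2) gives the inequality. Since $U\ge0$, the first nonzero coefficient of $D(i)$ among those of $\rho^{-1},\dots,\rho^{k-1}$, if there is one, must be positive. □

It remains to study the case $D=O(\rho^k)$. The next lemma is the only place where the additional test or condition (C′) is used.

**Lemma 5.2.** Let $D=O(\rho^k)$ and let $R$ be a recurrent class of $P_h$. Then $e=o(\rho^k)$ on $R$, and $R$ contains a quiet state.

*Proof.* Let $\mu$ be the stationary distribution of $P_h$ on $R$. By (5.1), $\mu d_h=\rho\mu D=O(\rho^{k+1})$, and hence $\mu c_h=O(\rho^{k+1})$. But $\mu c_h$ contains only the powers $\rho^{-1},\dots,\rho^k$, so it vanishes identically. Therefore

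$$\mu e=-\rho\,\mu U\le0. \tag{5.3}$$

Since $\mu>0$ on $R$ and $e\ge-o(\rho^k)$, we get $e=o(\rho^k)$ on $R$.

For the short step, (C′) provides $i,j\in R$ with $P_h(i,j)(1-\bar\delta(i,j))>0$. Then (4.1) shows that $j$ is quiet.

For the long step, suppose no state of $R$ is quiet. Then (4.1) gives $e\ge-o(\rho^{k+1})$ on $R$, and (5.3) gives $\mu U=o(\rho^k)$. So all states of $R$ are quiet, a contradiction. □

**Lemma 5.3.** If $D=O(\rho^k)$, then every recurrent state $i$ of $P_h$ is quiet and satisfies $h(i)=f(i)$ and $D(i)=0$.

*Proof.* Let $i$ be a quiet state of a recurrent class $R$. Then $h(i)=f(i)$, so $c_h(i)=0$. By lemma 5.2,

$$0\le(P_hU)(i)=e(i)+(1+\rho)U(i)-c_h(i)\le o(\rho^k). \tag{5.4}$$

Thus every successor of $i$ under $h$ is quiet. The class $R$ is irreducible and contains a quiet state, so all its states are quiet. Hence $h=f$ on the closed set $R$, and $V_h=V_f$ there. □

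**Lemma 5.4.** If $D=O(\rho^k)$, then $y_k(h)-y_k(f)\ge\limsup\rho^{-k}U\ge0$.

*Proof.* By lemma 5.3, $Z\ge-o(\rho^k)$ on the recurrent states. Let $P'$ and $Z'$ be the restrictions of $P_h$ and $Z$ to the transient states. Then (5.2) gives $((1+\rho)I-P')Z'\ge-o(\rho^k)$. Since

$$0\le\big((1+\rho)I-P'\big)^{-1}\le(I-P')^{-1},$$

we have $Z\ge-o(\rho^k)$ in all states. Divide by $\rho^k$ and pass to the limit. □

Each $c(i,a)$ has a constant sign for small $\rho$, so the two cases of the following theorem are exhaustive.

**Theorem 5.5.** If some $c(i,a)$ is positive for small $\rho$, then $h\succ f$. If $c\le0$ for small $\rho$, then $h=f$. In both cases $V_h\ge J-o(\rho^{k-1})$.

*Proof.* In the first case $U(i)\ge\beta c(i,a)\ge\kappa\rho^k$ for some $\kappa>0$ and all small $\rho$. By lemma 5.1, either (a) holds or $D=O(\rho^k)$. In the latter event lemma 5.4 gives (b).

In the second case $W=0$ solves (2.2). All states are then quiet, so $h=f$.

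The last assertion follows from $U(i)\ge W(i)$ and lemmas 2.1 and 5.1. □

So, up to $o(\rho^{k-1})$, the stationary policy $h$ does at least as well as the best history dependent strategy that returns to $f$ at time $\tau$.

## 6. The extended algorithm yields an optimal policy

The algorithm starts with any policy and repeats the step until $h=f$.

**Lemma 6.1.** If $c\le0$ for small $\rho$, then $f$ is $(k-1)$-discount optimal.

*Proof.* By (2.1), $d\le O(\rho^{k+1})$. Equation (5.1) holds for any policy $f'$ in place of $h$, and gives $V_{f'}\le V_f+O(\rho^k)$. There are finitely many policies, and for each $\rho$ one of them is optimal among all strategies [3]. Hence $\sup_\pi V_\pi\le V_f+O(\rho^k)$. □

**Theorem 6.2.** Consider any finite MDP, any order $k\ge0$ and any stopping time $\tau\ge1$, possibly randomized, history dependent or infinite.

(i) The long step with best-history scores is sound.

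(ii) Under (C′), the short step with best-history scores is sound.

(iii) Under (M), statements (i) and (ii) also hold with root scores.

An algorithm that uses such steps ends after finitely many iterations with a $(k-1)$-discount optimal policy. This remains true if the stopping time is chosen anew in each iteration. The final policy is gain optimal for $k=0$, bias optimal for $k=1$, and Blackwell optimal for $k=N+1$.

*Proof.* Theorem 5.5 and lemma 6.1 give (i) and (ii), and lemma 4.1(ii) gives (iii). The order $\succ$ does not depend on $\tau$, so a policy that has been left cannot return. □

By lemma 3.1, the theorem of [14] is a special case. Transition memoryless stopping times satisfy (M) whether or not they are finite. The long step with root scores therefore settles the infinite case left open there, and example 2.2 shows that the two tests alone do not.

## 7. The conditions are necessary

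To use one stopping rule in processes of different sizes, let $\delta$ be a go-ahead function on the words over a finite alphabet $L$. An *$L$-process* is an MDP with a labelling map from $S$ onto $L$, and $\delta$ is applied to the labels of the observed states. If (M) or (C) holds on $L$, it holds on $S$.

In this section $k=0$. Labels not used in a construction are given to additional isolated absorbing states with reward 0.

**Lemma 7.1.** If (C) fails, the short step with best-history scores is unsound in some $L$-process.

*Proof.* Let states $1,\dots,m$ carry the labels of a cycle of sure pairs, and add an absorbing state with reward 0. Each cycle state has three actions. The action *pass* earns 0 and leads to the next state of the cycle. The other two lead to the absorbing state and earn 1 and 2.

Let $f$ take reward 1 in every cycle state. Then $g_f=0$, $v_f=1$ on the cycle, and $c$ equals $0,0,1$ for the three actions. Hence $W(w)=\beta$ for every word ending on the cycle, and the scores are $\beta^2,0,\beta$. The short step permits the policy $h$ that always passes. It has $g_h=g_f$, but $v_h=0<v_f$ on the cycle. □

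Now suppose that (M) fails. Choose a word $u_0\dots u_n$ and a number $t$ with

$$\delta_1:=\delta(u_1\dots u_n)<t<\delta_0:=\delta(u_0\dots u_n).$$

Then $n\ge2$, $0<t<1$ and $\sigma:=s(u_0\dots u_{n-1})>0$. Choose $\lambda\in(0,\frac12]$ so small that $\varepsilon:=\lambda^{3/2}$ satisfies

$$(1-\varepsilon)^{n-1}\sigma\lambda\big((1-\varepsilon)\delta_0-t\big)>(n+2)\varepsilon. \tag{7.1}$$

Note that $\lambda^2<\varepsilon$.

Our processes have an absorbing state $\bot$ with reward $-1$ and an absorbing state $\top$, both with arbitrary labels. All other rewards are 0. The time to absorption will have geometric tails, uniformly over strategies. Thus $b:=-g_f$ is the probability of ending in $\bot$ under $f$, and

$$d_{-1}(i,a)=b(i)-\sum_jp(j|i,a)b(j).$$

Since $c=0$ in absorbing states and $\rho c\to d_{-1}$, the uniform tail bound gives

$$G(i,a):=\lim_{\rho\downarrow0}\rho Q(i,a)=\sup_\pi\mathbb E_{i,\pi}\sum_{l<\tau}d_{-1}(X_l,A_l), \tag{7.2}$$

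where $\pi$ ranges over the nonrandomized strategies with first action $a$. With root scores, both the short and the long step select a maximizer of $G(i,\cdot)$.

The expectation in (7.2) telescopes to $b(i)-\mathbb E\,b(X_\tau)$, where $X_\infty$ is the state of absorption. Using $\tau\ge1$ for the upper bound, and following $f$ after $a$ for the lower bound, we get

$$b(i)-\sum_jp(j|i,a)b(j)\le G(i,a)\le b(i)-p(\bot|i,a). \tag{7.3}$$

A *module* consists of states $x_0,\dots,x_n$ with labels $u_0,\dots,u_n$. Each has two actions. The *forward* action in $x_m$ leads to $\bot$ with probability $\varepsilon$ and otherwise to $x_{m+1}$, where $x_{n+1}:=\top$. The *side* action will be specified in each construction.

**Lemma 7.2.** Suppose $f$ takes the side action throughout a module, and

$$b(x_m)=(1-t)\lambda\quad(m<n),\qquad b(x_n)=\lambda.$$

Suppose also that, for every strategy started in $x_0$ or $x_1$, the terms of (7.2) from the first side action onward have expected sum at most $\varepsilon/4$. Then forward is the unique maximizer of $G(x_0,\cdot)$, and side is the unique maximizer of $G(x_1,\cdot)$.

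*Proof.* We have

$$d_{-1}(x_m,\text{forward})=\alpha_m-\varepsilon_m,\qquad \alpha_m:=b(x_m)-b(x_{m+1}),\quad\varepsilon_m:=\varepsilon\big(1-b(x_{m+1})\big).$$

Here $\varepsilon/2\le\varepsilon_m\le\varepsilon$, $\alpha_{n-1}=-t\lambda$, $\alpha_n=\lambda$, and all other $\alpha_m$ are zero.

Going forward all the way from $x_0$ yields

$$\sum_{m=0}^n(1-\varepsilon)^ms(u_0\dots u_m)(\alpha_m-\varepsilon_m)\ge(1-\varepsilon)^{n-1}\sigma\lambda\big((1-\varepsilon)\delta_0-t\big)-(n+1)\varepsilon.$$

By (7.1) this exceeds $\varepsilon$, whereas $G(x_0,\text{side})\le\varepsilon/4$.

Now consider a strategy that starts forward in $x_1$. Unless it is absorbed earlier, it goes forward in $x_1,\dots,x_m$ for some $m$, and takes the side action in $x_{m+1}$ if $m<n$. For $m<n$ the $\alpha$-terms contribute at most 0. For $m=n$ they contribute

$$(1-\varepsilon)^{n-2}s(u_1\dots u_{n-1})\lambda\big((1-\varepsilon)\delta_1-t\big)\le0.$$

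The term $-\varepsilon_1$ has weight one. Hence $G(x_1,\text{forward})\le-\varepsilon/2+\varepsilon/4<0$, whereas $G(x_1,\text{side})\ge0$ by (7.3). □

**Lemma 7.3.** If (M) fails, there is an $L$-process in which both steps with root scores lower the gain of some policy in some state.

*Proof.* Take one module. Let the side action lead to $\bot$ with probability $(1-t)\lambda$ in $x_0,\dots,x_{n-1}$ and with probability $\lambda$ in $x_n$, and otherwise to $\top$. Lemma 7.2 applies to the policy that always takes the side action. The step raises the probability of reaching $\bot$ from $x_0$ from $(1-t)\lambda$ to $\varepsilon+(1-\varepsilon)(1-t)\lambda$. □

**Theorem 7.4.** For every go-ahead function $\delta$ on $L$, each of the four steps of order 0 is sound in all $L$-processes if and only if $\delta$ satisfies the corresponding entry of the table in section 1.

*Proof.* Sufficiency is theorem 6.2. Lemma 7.3 shows that root scores require (M). Lemma 7.1 shows that the short step with best-history scores requires (C). If the short step with root scores is always sound, then (M) holds and the two kinds of scores coincide, so (C) is required there too. □

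A step might be unsound and still lead to an optimal policy in the end. For root scores we can exclude this under further assumptions. Call $\delta$ *stoppable* if $\inf_zs(wz)=0$ for every word $w$. This holds for bounded stopping times, and for the Jacobi stopping time when $|L|\ge2$.

**Theorem 7.5.** Let $\delta$ be stoppable, and use root scores of order 0.

(i) If (M) fails, there are an $L$-process with at most two actions per state and an initial policy from which the algorithm never ends. This holds for every way of choosing among the maximizers of $G$. All rewards lie in $\{-1,0\}$, and every policy visited has gain $-1$ in a state whose optimal gain is 0.

(ii) If $\delta$ is nonrandomized, (M) holds and (C) fails, there is an $L$-process in which the short step ends with a policy that is not gain optimal.

*Proof.* (i) Choose a nonempty word $z$ such that

$$s(u_l\dots u_mz)\le\varepsilon/4\qquad\text{for }l\in\{0,1\},\ l\le m\le n. \tag{7.4}$$

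Since $s$ does not increase when a word is extended, these finitely many requirements can be met one after another.

Take three modules, indexed by $\nu$ modulo 3, with states $x_m^\nu$. To each we attach a *corridor* $K^\nu$. This is a deterministic path of single-action states, labelled by $z$, whose last state leads to $x_0^\nu$. The side actions enter the corridors at their first states, as follows:

- from $x_0^\nu$, enter $K^{\nu-1}$ with probability $(1-t)\lambda$;
- from $x_m^\nu$ with $0<m<n$, enter $K^\nu$ with probability 1;
- from $x_n^\nu$, enter $K^{\nu-1}$ with probability $\lambda$.

The remaining probability goes to $\top$. Every cycle of nonabsorbing states contains some $x_0^\nu$, where both actions may lead to absorption. This gives the uniform tail bound. The policy that always takes the side action has gain 0 in all states except $\bot$.

Let $F_\nu$ be the set of policies that go forward in $x_0^\nu$ and take the side action in $x_1^\nu$, throughout module $\nu+1$, and in $x_0^{\nu+2}$. The three sets are disjoint. We show that the step maps $F_\nu$ into $F_{\nu+1}$.

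Let $f\in F_\nu$. From $x_0^\nu$ the process circles through $x_1^\nu$ and $K^\nu$ until it reaches $\bot$. So $b(x_0^\nu)=1$, and consequently

$$b(x_m^{\nu+1})=(1-t)\lambda\quad(m<n),\qquad b(x_n^{\nu+1})=\lambda,\qquad b(x_0^{\nu+2})=(1-t)^2\lambda^2.$$

Consider a lookahead started in $x_0^{\nu+1}$ or $x_1^{\nu+1}$. Its first side action and the following corridor contribute zero to (7.2), because these are actions of $f$. By (7.4), it gets beyond the corridor unstopped with probability at most $\varepsilon/4$. By telescoping, the remaining sum has conditional expectation at most 1. So lemma 7.2 applies, and $h$ goes forward in $x_0^{\nu+1}$ and takes the side action in $x_1^{\nu+1}$.

In every state $i$ of module $\nu+2$, and in $i=x_0^\nu$, the values of $b$ found above give

$$\sum_jp(j|i,\text{side})b(j)\le\lambda^2<\varepsilon=p(\bot|i,\text{forward}).$$

By (7.3), $h$ takes the side action in all these states. Hence $h\in F_{\nu+1}$. Starting in $F_0$ proves (i).

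(ii) By (M), a pair $(i,j)$ is sure exactly when $\delta(ij)=1$. Let states $1,\dots,m$ carry the labels $\ell_1,\dots,\ell_m$ of a cycle of such pairs. Since $\delta$ is nonrandomized and stoppable, there is a word $z$ with $\delta(\ell_iz)=0$ for all $i$.

In each cycle state one may pass to the next with reward 0, or exit with reward 1 into a corridor that is labelled by $z$, has zero rewards and leads to state 1. Let $f$ always pass, so that $g_f=v_f=0$.

By (M), every lookahead stops inside the corridor once it has entered it. Thus $W(w)=\beta$ for all words ending on the cycle, and the scores of pass and exit are $\beta^2$ and $\beta$. The short step keeps $f$, although exiting in state 1 gives a positive gain. □

In particular, let $\delta$ be nonrandomized and stoppable. Then the algorithm with two tests and root scores always ends with a gain optimal policy, in every $L$-process, if and only if (M) and (C) hold.

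## 8. Remarks and extensions

(i) *The Jacobi steps.* For the combined Jacobi and Gauss–Seidel stopping time, $T=\{(i,j):j>i\}$, equation (2.2) is equivalent to

$$W(i)=\max_a\frac{c(i,a)+\sum_{j<i}p(j|i,a)W(j)}{1+\rho-p(i|i,a)}.$$

For the Jacobi stopping time the sum is omitted. If $p(i|i,a)=1$, which is the case excluded in [14], the quotient is $c(i,a)/\rho$. So the three coefficients needed for the long step of order 0 are found in one sweep through the states.

(ii) *Games.* Theorem 6.2(i), with the convergence statement, extends to finite zero-sum stochastic games with perfect information. For policy iteration with one-step improvements in such games, see Akian et al. [1].

Let the maximizer move in $S_1$ and the minimizer in $S_2$. For a policy $f$ of the maximizer, let $\varphi_f$ be a Blackwell optimal reply [3], and put $V_f:=V_{f,\varphi_f}$. Define $d$ and $c$ in all states as before. For small $\rho$ we have $d(i,a)\ge0=d(i,\varphi_f(i))$ on $S_2$, and the same holds for the truncation $c$.

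In (2.2), replace the maximum by a minimum for words ending in $S_2$. Put $U(i):=\sup\{W(w):w\text{ ends in }i\}$. Then $W\ge0$, $U(i)=\max_aq(i,a)$ on $S_1$, and $U(i)\le q(i,a)$ for all $a$ on $S_2$.

Apply the long step on $S_1$ to obtain $h$, and use the pair $(h,\varphi_h)$ in sections 4 and 5. The proofs change in four places.

- Inequality (4.1) still holds, and on $S_2$ it gives $e\ge0$. So lemmas 5.1 and 5.2 remain valid.
- In (5.4) we have $c_h(i)\ge0$ on $S_2$, which suffices. Hence each recurrent class $R$ is quiet and $h=f$ on $R\cap S_1$.
- On $R$ we now get $V_h=V_{f,\varphi_h}\ge V_f$, which is all that lemma 5.4 needs. So $h\succ f$ whenever some $c(i,a)$ with $i\in S_1$ is positive for small $\rho$.
- Otherwise $W=0$ and $h=f$. The argument of lemma 6.1 then gives $V_{f'}\le V_{f',\varphi_f}\le V_f+O(\rho^k)$ for every policy $f'$.

The final policy therefore maximizes $\min_\varphi g_{f,\varphi}$. Since both players have optimal policies in the average reward game (Liggett and Lippman [8]), it is optimal in that game.

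(iii) *Scope.* Theorem 6.2 bounds the number of iterations only by the number of policies. If $\delta$ does not have finite memory, the step is well defined, but we give no finite procedure for computing it. The necessity results allow several states to share a label, and do not assert that (M) or (C) is necessary on one fixed state space.

## References

[1] Akian, M., J. Cochet-Terrasson, S. Detournay and S. Gaubert, Policy iteration algorithm for zero-sum multichain stochastic games with mean payoff and perfect information, arXiv:1208.0446 (2012).

[2] Bertsekas, D.P. and J.N. Tsitsiklis, *Neuro-dynamic programming*, Athena Scientific, 1996.

[3] Blackwell, D., Discrete dynamic programming, Ann. Math. Statist. 33 (1962), 719–726.

[4] Chang, H.S., R. Givan and E.K.P. Chong, Parallel rollout for online solution of partially observable Markov decision processes, Discrete Event Dyn. Syst. 14 (2004), 309–341.

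[5] Efroni, Y., G. Dalal, B. Scherrer and S. Mannor, Beyond the one step greedy approach in reinforcement learning, ICML 2018, arXiv:1802.03654.

[6] Howard, R.A., *Dynamic programming and Markov processes*, M.I.T. Press, 1960.

[7] Issakkimuthu, M., A. Fern and P. Tadepalli, The choice function framework for online policy improvement, AAAI 2020, arXiv:1910.00614.

[8] Liggett, T.M. and S.A. Lippman, Stochastic games with perfect information and time average payoff, SIAM Rev. 11 (1969), 604–607.

[9] Miller, B.L. and A.F. Veinott, Discrete dynamic programming with a small interest rate, Ann. Math. Statist. 40 (1969), 366–370.

[10] van Nunen, J.A.E.E., *Contracting Markov decision processes*, Mathematical Centre Tract 71, Amsterdam, 1976.

[11] Rosenberg, A., A. Hallak, S. Mannor, G. Chechik and G. Dalal, Planning and learning with adaptive lookahead, AAAI 2023, arXiv:2201.12403.

[12] Schweitzer, P.J., Multiple policy improvements in undiscounted Markov renewal programming, Operations Res. 19 (1971), 784–793.

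[13] Veinott, A.F., Discrete dynamic programming with sensitive discount optimality criteria, Ann. Math. Statist. 40 (1969), 1635–1660.

[14] van der Wal, J., A stopping time-based policy iteration algorithm for average reward Markov decision processes, Memorandum COSOR 78-11, Eindhoven University of Technology, 1978.

[15] Wessels, J., Stopping times and Markov programming, Transactions of the Seventh Prague Conference on Information Theory, Statistical Decision Functions and Random Processes, vol. A, 1977, 575–585.
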